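\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPsi}{\bar{\Psi}}
\newcommand{\bL}{\bar{L}}
\newcommand{\bgamma}{\bar{\gamma}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

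\title{Optimal Polynomial-Time Classifier Aggregation\\ for Arbitrary Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to combine classifiers with known accuracy bounds so as to minimize the worst-case loss on an unlabeled test set. Balsubramani and Freund expressed the solution of this game through a potential function, and obtained an efficient algorithm when the potential is convex. We give polynomial-time algorithms for every loss, and prove that their guarantees are optimal at every value of the game unless $\mathrm{P}=\mathrm{NP}$. This is done for ensembles of ordinary binary classifiers, and for general ensembles with any fixed number of labels. In particular, convexity of the potential is necessary as well as sufficient for solving the game to arbitrary accuracy. For deterministic binary classification, the optimal approximation factor, up to arbitrarily small additive error, is $3/2$ for ordinary classifiers and $2$ for classifiers that may abstain.
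\end{abstract}

\section{Introduction}

Suppose we hold an ensemble of classifiers, a bound on the accuracy of each, and their predictions on an unlabeled test set. We would like to combine them so that our loss is small under every labeling compatible with the bounds. Balsubramani and Freund (\cite{BF16}, Theorem 4) solved this problem for two labels and monotone partial losses: the optimal prediction is a function of a weighted vote, whose weights minimize a \emph{slack function}. This gives an efficient algorithm when the slack function is convex. Convexity fails, however, even for the basic task of committing to one label per example and counting mistakes. How well can an ensemble be aggregated in polynomial time under such a loss?

We answer this question for every loss. For each value $V$ of the game, we identify the smallest worst-case loss that a polynomial-time algorithm can guarantee, assuming $\mathrm{P}\ne\mathrm{NP}$, and give an algorithm that comes arbitrarily close to it.

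The answer depends on the kind of ensemble. In general it is optimal to minimize a convexified slack function and then rescale the weights. Ordinary binary classifiers allow more, because a single member of the ensemble can be used to settle the examples on which the vote is close.

\subsection{Preliminaries}

There are $k\ge2$ labels, with $k$ fixed, $n$ test examples, and $p$ ensemble members. Member $i$ casts a vote $\phi_{ij}\in\mathbb{Q}^k$ on example $j$. A vote for label $y$ is the basis vector $e_y$, and an abstention is the zero vector. We call the ensemble \emph{plain} if all votes are basis vectors, and an ensemble of \emph{specialists} (\cite{BF15b}) if abstentions are also allowed. A \emph{general} ensemble has no restriction on its votes, and so includes soft classifiers and arbitrary features.

The label of example $j$ may be random, and is described by a point $z_j$ of the probability simplex $\Delta\subset\RR^k$. We write $x_+=\max(x,0)$ and $\osc(m)=\max_y m_y-\min_y m_y$. We write $m\equiv m'$ if $m-m'$ is a multiple of the all-ones vector $\one$. Inequalities between vectors are coordinatewise, and $\vu_i$ is the $i$th basis vector of $\RR^p$.

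\subsection{Loss Functions}

Predictions come from an arbitrary set $\cG$. Predicting $g$ costs $\ell_y(g)$ when the label is $y$, and $\ell(g)$ denotes the vector of these $k$ partial losses.

\begin{assumption}
\label{ass:loss}
The partial losses are real-valued and bounded below. After subtracting a constant, $\inf_{g,y}\ell_y(g)=0$.
\end{assumption}

We need no monotonicity, continuity or convexity. Unbounded losses are allowed; for log loss, $\cG$ is the interior of $\Delta$. The convex hull of $\ell(\cG)$ is denoted by $\cC$, and $H(q):=\inf_g\ip{q}{\ell(g)}$ is the Bayes risk of $q\in\Delta$.

In computational statements the loss and the accuracy $\epsilon$ are fixed. Predictions are output in a form from which their loss vectors can be computed to any fixed accuracy. Constants in $O(\cdot)$ depend only on the loss.

\subsection{Minimax Formulation}

The predictor knows a vector $\vb\in\mathbb{Q}^p$ of accuracy bounds, which confines the labels to the set
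\[
Z:=\Big\{\vz\in\Delta^n:\ \frac1n\sum_{j=1}^n\ip{\phi_{ij}}{z_j}\ge b_i\ \text{ for all } i\in[p]\Big\}.
\]
We assume that $Z$ is nonempty. The predictor chooses $\vg\in\cG^n$, and an adversary replies with $\vz\in Z$. The worst-case loss of $\vg$ and the value of the game are
\begin{equation}
\label{eq:game}
W(\vg):=\max_{\vz\in Z}\ \frac1n\sum_{j=1}^n\ip{z_j}{\ell(g_j)},
\qquad
V:=\inf_{\vg\in\cG^n}W(\vg).
\end{equation}
The game of \cite{BF16} is the case $k=2$, $\cG=[-1,1]$ and $\phi_{ij}=(h_i(x_j),-h_i(x_j))$. For $\pm1$-valued classifiers $h_i$, its correlation bounds are equivalent to the accuracy bounds of a plain ensemble.

Our contributions are as follows.
\begin{enumerate}
\item For plain binary ensembles and every loss, we give a polynomial-time aggregation algorithm and a matching NP-hardness result at every value of $V$ (Theorem \ref{thm:main}). For deterministic classification, this lowers the best approximation factor we know of from $2$ to the optimal $3/2$, up to additive error $\epsilon$.
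\item We do the same for general ensembles and any number of labels (Theorem \ref{thm:main}), and for the case where class frequencies are known (Section \ref{sec:ext}).
\item We show that in each of these settings, unless $\mathrm{P}=\mathrm{NP}$, the game can be solved efficiently to arbitrary accuracy exactly when the potential well of the loss is convex.
\end{enumerate}

\section{Results for Arbitrary Losses}

We begin with the $k$-label form of the objects used in \cite{BF16}, together with convex versions of them.

\begin{definition}[Potential Wells and Slack Functions]
For $m\in\RR^k$, the \textbf{potential well} and its \textbf{convexification} are
\[
\Psi(m):=\inf_{g\in\cG}\max_y\,(\ell_y(g)+m_y),
\qquad
\bPsi(m):=\inf_{a\in\cC}\max_y\,(a_y+m_y),
\]
and we put $\Psi_0:=\Psi(0)$. A weight vector $\sigma\in\RR^p$ gives example $j$ the \textbf{score} $m_j(\sigma):=\sum_i\sigma_i\phi_{ij}$. The \textbf{slack function} is
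\[
\gamma(\sigma):=-\vb^\top\sigma+\frac1n\sum_{j=1}^n\Psi(m_j(\sigma)),
\]
and $\bgamma$ is defined in the same way from $\bPsi$.
\end{definition}

For two labels, the potential well of \cite{BF16} is the function $x\mapsto 2\Psi(x/2,-x/2)$. The next lemma collects standard consequences of duality. Its part (C) is the minimax formula of \cite{BF16} in our notation.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}[(A),noitemsep]
\item $\Psi$ is nondecreasing and $\Psi(m+x\one)=\Psi(m)+x$, and likewise for $\bPsi$. Moreover $\max_y m_y\le\bPsi(m)\le\Psi(m)\le\max_y m_y+\Psi_0$.
\item $\bPsi(m)=\max_{q\in\Delta}[H(q)+\ip{q}{m}]$. For every $m$ and $\epsilon>0$ there is a finitely supported random vector $X$ with $\EE X=m$ and $\Psi(X)\le\bPsi(m)+\epsilon$. Hence $\Psi=\bPsi$ exactly when $\Psi$ is convex.
\item $V=\inf_{\sigma\ge0}\gamma(\sigma)$. If $\sigma\ge0$ and each $g_j$ attains the infimum defining $\Psi(m_j(\sigma))$ to within $\epsilon$, then $W(\vg)\le\gamma(\sigma)+\epsilon$.
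\end{enumerate}
\end{lemma}

The convex function $\bgamma$ is easy to minimize, so the issue is how much is lost in passing from $\bgamma$ back to $\gamma$. We measure this with a curve that depends only on the loss. Give a score $m$ the following costs on label $y$:
\[
L(m,y):=\Psi(m)-m_y,\qquad \bL(m,y):=\bPsi(m)-m_y .
\]

\begin{definition}[Threshold Curves]
Let $\xi$ be the constant $0$, a uniformly random sign (allowed only if $k=2$), or the constant $1$. For $c\ge0$ define
\begin{equation}
\label{eq:curve}
s_\xi(c):=\sup\Big\{\inf_{t\ge0,\ \beta\in\RR^k}\EE\,L(tM+\xi\beta,Y)\ :\ \EE\,\bL(M,Y)\le c\Big\}.
\end{equation}
Here $(M,Y)$ ranges over finitely supported random pairs in $\RR^k\times[k]$ independent of $\xi$, and $\sup\emptyset=0$. The three \textbf{threshold curves} are written $s_0$, $s_\pm$ and $s_1$, respectively.
\end{definition}

Thus $s_\xi(c)$ is the largest true cost of a score with convexified cost at most $c$, after the best adjustment of a simple kind. The adjustment is a rescaling for $s_0$, a rescaling plus an offset of random sign for $s_\pm$, and a rescaling plus a fixed offset for $s_1$.

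\begin{lemma}
\label{lem:curves}
\begin{enumerate}[(A),noitemsep]
\item If for every $a\in\cC$ there is a $g$ with $\ell(g)\le\rho a$, then $s_0(c)\le\rho c$. This always holds with $\rho=k$.
\item The curves are concave, nondecreasing and $k$-Lipschitz, and $0\le s_1\le s_0\le\Psi_0$. For $k=2$, also $s_1\le s_\pm\le s_0$.
\item If $\Psi$ is convex, then $s_0(c)\le c$ for all $c$. Otherwise $s_1(c)>c$ for some $c>0$.
\end{enumerate}
\end{lemma}

\subsection{Solving the Game in Polynomial Time}

Our main result is that these curves mark the exact limit of efficient aggregation.

\begin{theorem}
\label{thm:main}
Fix any loss satisfying Assumption \ref{ass:loss}, and either of the following settings:
\begin{enumerate}[(I),noitemsep]
\item two labels and plain ensembles, with $s=s_\pm$;
\item any number of labels and general ensembles, with $s=s_0$.
\end{enumerate}
Then the following hold.
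\begin{enumerate}[(a)]
\item For every $\epsilon>0$, a deterministic polynomial-time algorithm finds predictions with
\[
W(\vg)\le\max\{V,\,s(V)\}+\epsilon .
\]
\item Whenever $0<c<c'<s(c)$, it is NP-hard to distinguish $V\le c$ from $V\ge c'$. This is so even if the $b_i$ are the exact accuracies under a deterministic labeling and, in setting (II), even for ensembles of specialists.
\item Suppose $\mathrm{P}\ne\mathrm{NP}$. Then $W(\vg)\le V+\epsilon$ is achievable in polynomial time for every $\epsilon>0$ if and only if $\Psi$ is convex.
\end{enumerate}
\end{theorem}

The quantity $W(\vg)$ can be evaluated by linear programming. So if $s(c)>c$ and $\mathrm{P}\ne\mathrm{NP}$, part (b) rules out any polynomial-time guarantee below $s(c)$ on the instances with $V\le c$. This applies to all ways of choosing $\vg$, whether or not they use weighted votes.

\subsection{Aggregation Algorithms}
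\label{sec:alg}

Each algorithm combines one convex program with searches in a constant number of dimensions. Appendix \ref{app:main} shows how to carry these out in polynomial time.

\paragraph{Learning in setting (I):}
Let $S=\lceil(\Psi_0+2)/\epsilon\rceil$ and $d=\lceil S^2/\epsilon^2\rceil$. Keep the best weights found by the following two steps.
\begin{enumerate}[noitemsep]
\item \emph{For every set of at most $d$ classifiers, minimize $\gamma$ over nonnegative weights on that set.}
\item \emph{Find $\sigma\ge0$ minimizing $\bgamma$ subject to $\sum_i\sigma_i\ge S$. For every $i$, minimize $\gamma(t\sigma+r\vu_i)$ over $t,r\ge0$.}
\end{enumerate}
The first step succeeds if the optimal weights have small sum. Otherwise the lower bound in the second step costs nothing. It ensures that a bounded difference of scores comes from a nearly even split of the total weight. A classifier drawn according to $\sigma$ then behaves like the random sign $\xi$ in \eqref{eq:curve}.

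\paragraph{Learning in setting (II):}
\emph{Find $\sigma\ge0$ minimizing $\bgamma$, and then minimize $\gamma(t\sigma)$ over $t\ge0$.}
By Lemma \ref{lem:curves}, the resulting worst-case loss is at most $kV+O(\epsilon)$ for every loss.

\paragraph{Prediction:}
\emph{On an example with score $m$ under the learned weights, predict a $g$ that minimizes $\max_y(\ell_y(g)+m_y)$ to within $\epsilon$.}
For the losses of \cite{BF16}, their sigmoid rule is such a choice.

\subsection{Examples of Threshold Curves}
\label{sec:examples}

The following curves are computed in Appendix \ref{app:examples}.

\begin{itemize}
\item \textbf{Deterministic Binary Classification}: Here $\cG=[2]$ and $\ell_y(g)=\one[g\ne y]$. We have
\[
s_\pm(c)=s_1(c)=\min\{3c/2,\ 1/2\},\qquad s_0(c)=\min\{2c,\ 1\}.
\]
For plain ensembles, error $\frac32V+\epsilon$ is therefore achievable, and it is NP-hard to distinguish $V\le\frac13$ from $V\ge\frac12-\epsilon$. In step 2 it suffices to take $t=\frac32$ and $r=\frac12$. This rule follows the weighted majority when the two scores under $\sigma$ differ by more than $\frac13$, and follows classifier $i$ otherwise. For specialists, it is NP-hard to distinguish $V\le\frac12$ from $V\ge1-\epsilon$.

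\item \textbf{Multiclass and List Prediction}: We output $r<k$ labels and pay $1$ if the true label is not among them. Then $s_0(c)=\min\{(r+1)c,1\}$. The case $r=1$ is multiclass error, and the case $r=k-1$ shows that the general factor $k$ cannot be lowered.

\item \textbf{Concave Power Losses}: For $g\in[-1,1]$ and $0<\alpha<1$, let $\ell_\pm(g)=\big(\frac{1\mp g}{2}\big)^\alpha$. These are general losses in the sense of \cite{BF16}, and $s_0(c)=\min\{2^{1-\alpha}c,\,2^{-\alpha}\}$.
\end{itemize}

The first example also lies within the class of \cite{BF16}: the monotone, twice differentiable partial losses $\ell_\pm(g)=1-(\pm g)_+^3$ have the same potential well.\footnote{These losses satisfy the differential condition (C) of \cite[Lemma 2]{BF16} with equality, although their potential well is not convex. The proof of that lemma divides by $\ell_-'-\ell_+'$, which here vanishes at $0$. For this reason we state our criterion in terms of $\Psi$.}

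\subsection{Related Work and Technical Discussion}

The game was introduced in \cite{BF15} for randomized predictions under zero-one loss, and extended to general binary losses in \cite{BF16}. Its convex theory is well developed, including for multiple labels. It is a case of generalized maximum entropy (\cite{GD04}), which also underlies minimax risk classifiers (\cite{FT16,MSP22,MRG23}), and it has been studied as a model of weak supervision (\cite{MCSBU21,AD24}). We claim no novelty for Lemma \ref{lem:basic}. In particular, $\inf_{\sigma\ge0}\bgamma(\sigma)$ is the familiar value of the game in which the predictor randomizes and the adversary does not see the outcome. In \eqref{eq:game}, the adversary sees the predictions actually made.

For zero-one loss, it is known that passing from the randomized minimax rule to its most likely label at most doubles the error (see \cite{MRG23,BMP23}). Theorem \ref{thm:main} shows that this factor is optimal for specialists, and improves it for plain binary ensembles. Other rounding methods for robust optimization appear in \cite{E19}. Deterministic solutions are known to be hard to find in robust non-convex optimization (\cite{CLSS17}), multi-distribution learning (\cite{LMZ24}), and the aggregation of calibrated experts (\cite{TZ26}). Those results concern different problems, and we know of no earlier approximation threshold for \eqref{eq:game} with a non-convex potential.

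Several of our tools are borrowed. The adjustments defining $s_0$ and $s_1$ are those of temperature scaling (\cite{GPSW17}) and Platt scaling (\cite{P99}). Step 1 rests on Maurey's sampling argument (\cite{P81}). Converting a bad example for a relaxation into a hardness reduction follows the approach of Raghavendra (\cite{R08}). Encoding Label Cover by linear relations among real weights, which avoids the Unique Games Conjecture, follows Guruswami, Raghavendra, Saket and Wu (\cite{GRSW16}).

Two features of the aggregation game shape the proof. First, the slack function is an average of costs of scores that are linear in the weights, so a reduction cannot fix the scale of the weights. It must work at all scales, which is why $t$ appears in \eqref{eq:curve}. Second, a plain classifier must vote on every example, including the parts of a reduction that do not concern it. These votes create an offset that the predictor can exploit. Our reduction confines this effect to a single offset of random sign, and our algorithm obtains that much from every plain binary ensemble whose optimal weights are large.

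Two questions remain open. The exponent of the running time in setting (I) grows like $\epsilon^{-4}$, and we do not know whether it must grow. Also, for plain ensembles with $k\ge3$ and unknown class frequencies, our results only place the threshold between $\max\{V,s_1(V)\}$ and $s_0(V)$.

\section{Extensions}
\label{sec:ext}

We describe two variations in the information given to the predictor. Proofs are in Appendix \ref{app:ext}.

\subsection{Known Class Frequencies}

Knowing the frequency of each label amounts to including the $k$ constant classifiers in the ensemble, with bounds $b_i$ that sum to $1$. Their weights supply an arbitrary offset.

\begin{theorem}
\label{thm:freq}
For any number of labels and known class frequencies, conclusions (a)--(c) of Theorem \ref{thm:main} hold with $s=s_1$. The algorithm applies to general ensembles, and the hardness holds for plain ensembles.
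\end{theorem}

Consequently the dichotomy in Theorem \ref{thm:main}(c) holds for plain ensembles with any number of labels.

\subsection{Estimated and Two-Sided Bounds}

In applications $\vb$ is estimated from labeled data, often with two-sided error bars. The hardness survives error bars of inverse-polynomial width. It disappears when all the bounds are loose by a constant.

\begin{proposition}
\label{prop:est}
Fix $\eta>0$.
\begin{enumerate}[(a),noitemsep]
\item In the hard instances of Theorem \ref{thm:main}(b), replace $Z$ by any polytope that contains all labelings with accuracies exactly $\vb$, and contains only labelings with accuracies at least $\vb-(\eta/p)\one$. Then the two cases have $V\le c+\eta$ and $V\ge c'$, respectively.
\item Consider plain or specialist ensembles for which some labeling has accuracies at least $\vb+\eta\one$. For every loss and every $\epsilon>0$, predictions with $W(\vg)\le V+\epsilon$ can be found in polynomial time.
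\end{enumerate}
\end{proposition}

\appendix

\section{Threshold Curves for Various Losses}
\label{app:examples}

Each curve in Section \ref{sec:examples} has the form $\min\{\rho c,v\}$. By Lemma \ref{lem:curves}(B), it is enough to prove the two upper bounds and to prove the lower bound at $c=v/\rho$.

\paragraph{List prediction.}
Here $\Psi_0=1$. A point of $\cC$ is $\one-\pi$, where $\pi_y$ is the probability that a random list contains $y$, so that $\sum_y\pi_y=r$. Let $g$ consist of $r$ labels with the largest $\pi_y$. Every other label has $\pi_y\le r/(r+1)$, so $\ell(g)\le(r+1)(\one-\pi)$ and Lemma \ref{lem:curves}(A) applies.

For the lower bound, let $Y=1$, and let $M$ be $0$ on the first $r+1$ labels and $-1$ on the others. Omitting one of the first $r+1$ labels at random shows that $\bL(M,Y)\le1/(r+1)$. Every list omits one of these labels, so $L(tM,Y)\ge1$ for all $t$.

\paragraph{Deterministic binary classification.}
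The formula for $s_0$ is the case $r=1$ above. For the other curves, write the labels as $y=\pm1$ and a score as $x=m_1-m_2$. Let $D(x)=\dist(x,\{-1,1\})$. From the definitions,
\[
L=\tfrac12\big(1+D(x)-yx\big),\qquad \bL=\tfrac12\big(\max\{1,|x|\}-yx\big).
\]
Checking the ranges $|x|\le\frac13$, $\frac13\le|x|\le1$ and $|x|\ge1$ gives the identity
\[
1+\tfrac12D\Big(\frac{3x+1}{2}\Big)+\tfrac12D\Big(\frac{3x-1}{2}\Big)=\tfrac32\max\{1,|x|\}.
\]
So $t=\frac32$ with offset $\pm\frac12$ shows that $s_\pm(c)\le\frac32c$. Taking $t=0$ with offset $\pm1$ shows that $s_\pm(c)\le\frac12$.

For the lower bound, let $X$ be uniform on $\{-1,0,1\}$ and let $\EE[Y\mid X]=X/2$. Then $\EE Y=0$, $\EE XY=\frac13$ and $\EE\bL=\frac13$. The score $tX+\beta$ has expected cost
\[
\tfrac12+\tfrac16\big(D(\beta-t)+D(\beta)+D(\beta+t)-t\big).
\]
Two of the three arguments of $D$ share a nearest point in $\{-1,1\}$, and they are at least $t$ apart. The cost is therefore at least $\frac12$, and $s_1(\frac13)\ge\frac12$.

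\paragraph{Concave power losses.}
The loss vectors are the nonnegative unit vectors of the norm $\norm{\cdot}_{1/\alpha}$. Hence $\Psi_0=2^{-\alpha}$ and $\bPsi(0)=\frac12$, and $M=0$ gives $s_0(\frac12)\ge2^{-\alpha}$. Every $a\in\cC$ has $a_1+a_2\ge1$, and so $\norm{a}_{1/\alpha}\ge2^{\alpha-1}$. Thus $a/\norm{a}_{1/\alpha}$ is a loss vector below $2^{1-\alpha}a$, and Lemma \ref{lem:curves}(A) applies.

\section{Proofs and Supporting Results}

We record some facts that are used throughout. By Lemma \ref{lem:basic}(A), $L$ and $\bL$ are unchanged when $m$ is replaced by $m'\equiv m$, and
\begin{gather}
0\le\max_{y'}m_{y'}-m_y\le\bL(m,y)\le L(m,y)\le\max_{y'}m_{y'}-m_y+\Psi_0,\label{eq:sandwich}\\
|L(m,y)-L(m',y)|\le\osc(m-m')\le\norm{m-m'}_1.\label{eq:lip}
\end{gather}
For $f\in\RR$ and $\beta\in\RR^k$, \eqref{eq:sandwich} gives
\begin{equation}
\label{eq:gadget}
L(fe_1+\beta,2)+L(\beta,1)\ge f_+,\qquad \sum_yL(\beta,y)\ge\osc(\beta).
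\end{equation}
Indeed, the first sum is at least $(f+\beta_1-\beta_2)_++(\beta_2-\beta_1)_+$.

Finally, fix any $\vz\in Z$. Let $J$ be uniform on $[n]$, draw $Y$ from $z_J$, and put $\lambda_i:=\EE\ip{\phi_{iJ}}{e_Y}-b_i\ge0$. Then
\begin{equation}
\label{eq:rep}
\gamma(\sigma)=\EE\,L(m_J(\sigma),Y)+\lambda^\top\sigma,\qquad
\bgamma(\sigma)=\EE\,\bL(m_J(\sigma),Y)+\lambda^\top\sigma .
\end{equation}
In particular, both slack functions are nonnegative for $\sigma\ge0$.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

We take $\epsilon\in(0,\frac12)$ to be rational. The proof uses three lemmas, which are proved after the theorem. The first shows that \eqref{eq:curve} tolerates loose bounds and a small charge for the offset.

\begin{lemma}
\label{lem:robust}
Let $(M,Y)$ be finitely supported, let $\kappa\ge0$, and put $c=\EE\bL(M,Y)+\kappa$. Then
\[
\inf_{t\ge0,\,\beta}\Big[\EE\,L(tM+\xi\beta,Y)+\kappa t+\epsilon\,\EE\osc(\xi\beta)\Big]\le s_\xi(c)+O(\epsilon).
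\]
\end{lemma}

The hardness proof passes through an intermediate problem. A \emph{score system} is a list of triples $(m_j,y_j,\xi_j)$, $j\in[n]$. Here $m_j:\RR^p\to\RR^k$ is linear, $y_j$ is a label, and $\xi_j$ is a possible value of $\xi$. The coefficients of the maps $m_j$ are rational, and are written in unary over a common denominator. The cost of the system is
\[
Q(\sigma,\beta):=\frac1n\sum_{j=1}^nL(m_j(\sigma)+\xi_j\beta,\,y_j),
\]
and $\inf Q$ denotes its infimum over all $\sigma\in\RR^p$ and $\beta\in\RR^k$.

\begin{lemma}
\label{lem:gap}
Fix $0<c\le\Psi_0$. Every problem in NP has a polynomial-time reduction to score systems with the following properties. For yes-instances, $Q(\sigma,0)\le c+O(\epsilon)$ for some $\sigma\in\{0,1\}^p$. For no-instances, $\inf Q\ge s_\xi(c)-O(\epsilon)$.
\end{lemma}

\begin{lemma}
\label{lem:realize}
From a score system one can construct in polynomial time an ensemble of specialists, with bounds equal to its accuracies under a deterministic labeling, whose slack function has the following properties.
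\begin{enumerate}[(i),noitemsep]
\item For each $\sigma\in\{0,1\}^p$ there are weights $\theta$ with entries in $[0,1]$ and $\gamma(\theta)\le Q(\sigma,0)+\epsilon\Psi_0$.
\item All real weights $\theta$ satisfy $\gamma(\theta)\ge(1-\epsilon)\inf Q$.
\end{enumerate}
If no $\xi_j$ is zero, the ensemble is plain.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (a) it suffices to obtain additive error $O(\epsilon)$.

\emph{Implementation.}
Round every loss vector up to the grid $\epsilon\mathbb{Z}_{\ge0}^k$. By Dickson's lemma, every subset of this grid has finitely many minimal elements. Let $\cA$ be the set of minimal rounded vectors, and for each $a\in\cA$ fix a prediction $g_a$ with $\ell(g_a)\le a$. This finite table depends only on the loss and on $\epsilon$.

Replace $\ell(\cG)$ by $\cA$ in the definitions of $\Psi$ and $\bPsi$. Each function increases by an amount in $[0,\epsilon]$. Minimizing the modified $\bgamma$ over $\sigma\ge0$ under linear constraints is a linear program, with a mixture over $\cA$ for each example.

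Now restrict the modified $\gamma$ to nonnegative combinations of a constant number of given nonnegative vectors. As a function of the coefficients, it is bounded below, and it is affine on each cell of an arrangement of polynomially many hyperplanes. These are the coordinate hyperplanes and the nontrivial equations $(a+m_j)_y=(a'+m_j)_{y'}$ with $a,a'\in\cA$. The minimum is attained at a vertex, and the vertices can be enumerated in polynomial time.

Thus every step in Section \ref{sec:alg}, including prediction from the table, takes polynomial time and has error at most $\epsilon$. By Lemma \ref{lem:basic}(C), it remains to bound the infimum of $\gamma$ over the weights that are searched.

\emph{Part (a), setting (II).}
The convex program returns $\sigma$ with $c:=\bgamma(\sigma)\le V+\epsilon$. In \eqref{eq:rep}, put $M=m_J(\sigma)$ and $\kappa=\lambda^\top\sigma$. Then $c=\EE\bL(M,Y)+\kappa$ and $\gamma(t\sigma)=\EE L(tM,Y)+\kappa t$. Lemmas \ref{lem:robust} and \ref{lem:curves}(B) give
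\[
\inf_{t\ge0}\gamma(t\sigma)\le s_0(c)+O(\epsilon)\le s_0(V)+O(\epsilon).
\]

\emph{Part (a), setting (I).}
Choose $\sigma^*\ge0$ with $\gamma(\sigma^*)\le V+\epsilon$. Suppose first that $\norm{\sigma^*}_1\le S$; we may assume $\sigma^*\ne0$. Draw $I_1,\dots,I_d$ independently with probabilities proportional to $\sigma^*$, and put $\sigma'=\frac{\norm{\sigma^*}_1}{d}\sum_l\vu_{I_l}$. Then $\EE\sigma'=\sigma^*$, and $\EE\norm{m_j(\sigma')-m_j(\sigma^*)}_2^2\le S^2/d$ for each $j$. Since $\Psi$ is $1$-Lipschitz in the maximum norm,
\begin{equation}
\label{eq:maurey}
\EE\gamma(\sigma')\le\gamma(\sigma^*)+S/\sqrt d\le V+2\epsilon .
\end{equation}
So step 1 succeeds in this case.

Suppose instead that $\norm{\sigma^*}_1>S$. Then $\sigma^*$ is feasible for the convex program of step 2, so its output $\sigma$ satisfies
\[
c:=\bgamma(\sigma)\le V+2\epsilon\le\Psi_0+2,\qquad \Lambda:=\norm{\sigma}_1\ge S .
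\]
In particular $c/\Lambda\le\epsilon$. Define $M$ and $\kappa$ as before. Draw $I$ with probabilities $\sigma_i/\Lambda$, and draw a uniform label $U$, both independently of $(J,Y)$. Let $Y'$ be the label other than $Y$.

Because the ensemble is plain, $M_Y+M_{Y'}=\Lambda$. Given $(J,Y)$, classifier $I$ votes for $Y'$ with probability
\[
\frac{M_{Y'}}{\Lambda}=\frac12+\frac{M_{Y'}-M_Y}{2\Lambda}\le\frac12+\frac{\bL(M,Y)}{2\Lambda}.
\]
For $t,r\ge0$, Lemma \ref{lem:basic}(A) and \eqref{eq:lip} give
\[
0\le L(tM+re_{Y'},Y)-L(tM+re_Y,Y)\le2r .
\]
Combining the last two displays with \eqref{eq:rep} and $\EE\lambda_I=\kappa/\Lambda$, we obtain
\begin{align*}
\EE\,\gamma(t\sigma+r\vu_I)
&=\EE\,L(tM+r\phi_{IJ},Y)+\kappa t+r\kappa/\Lambda\\
&\le\EE\,L(tM+re_U,Y)+\kappa t+r\big(\EE\bL(M,Y)+\kappa\big)/\Lambda\\
&\le\EE\,L(tM+re_U,Y)+\kappa t+\epsilon r .
\end{align*}
For any $\beta\in\RR^2$, take $r=\osc(\beta)$. Up to multiples of $\one$, the vector $re_U$ then has the same law as $\xi\beta$ for a uniform sign $\xi$. Lemma \ref{lem:robust} now yields
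\[
\min_i\inf_{t,r\ge0}\gamma(t\sigma+r\vu_i)\le s_\pm(c)+O(\epsilon)\le s_\pm(V)+O(\epsilon).
\]

\emph{Part (b).}
Note that $c<s(c)\le\Psi_0$. By continuity, choose $c_1\in(0,c)$ with $s(c_1)>c'$. Apply Lemma \ref{lem:gap} at $c_1$, with $\xi$ a uniform sign in setting (I) and $\xi=0$ in setting (II). Then apply Lemma \ref{lem:realize}. By Lemma \ref{lem:basic}(C), yes-instances have $V\le c_1+O(\epsilon)$ and no-instances have $V\ge s(c_1)-O(\epsilon)$. A small enough $\epsilon$ gives the claim.

\emph{Part (c).}
This follows from (a), (b) and Lemma \ref{lem:curves}, since $W(\vg)$ can be evaluated to any fixed accuracy by linear programming.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:robust}]
Add $k+2$ atoms of mass $\epsilon$ to the law of $(M,Y)$: one at $(\kappa e_1/\epsilon,2)$, one at $(0,1)$, and one more at $(0,y)$ for each label $y$. Then normalize. By \eqref{eq:sandwich}, the new law has $\EE\bL\le c+(k+2)\epsilon\Psi_0$.

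By \eqref{eq:gadget}, for any $t\ge0$ and $\beta$ the new atoms contribute at least $\kappa t+\epsilon\EE\osc(\xi\beta)$ to the unnormalized integral of $L(tM+\xi\beta,Y)$. The infimum in the lemma is therefore at most
\[
\big(1+(k+2)\epsilon\big)\,s_\xi\big(c+(k+2)\epsilon\Psi_0\big),
\]
which is at most $s_\xi(c)+O(\epsilon)$ by Lemma \ref{lem:curves}(B).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
A Label Cover instance is a bipartite graph with a map $\pi_{uw}:[R]\to[R]$ on each edge $(u,w)$. An assignment of values $r_v\in[R]$ to the vertices satisfies the edge if $\pi_{uw}(r_u)=r_w$. We use the following theorem (\cite{ALMSS98,R98}). For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish instances where some assignment satisfies every edge from instances where no assignment satisfies more than a $\zeta$ fraction of the edges.

\emph{Constants.}
Choose $(M,Y)$ within $\epsilon$ of the supremum defining $s_\xi(c)$. Make its probabilities rational, changing each by a factor in $[1-\epsilon,1+\epsilon]$. Since $L$ and $\bL$ are nonnegative,
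\begin{equation}
\label{eq:witness}
\EE\bL(M,Y)\le c+O(\epsilon),\qquad
\inf_{t\ge0,\,\beta}\EE L(tM+\xi\beta,Y)\ge s_\xi(c)-O(\epsilon).
\end{equation}
Given $(M,Y)$, let $X$ be the random vector of Lemma \ref{lem:basic}(B) for $m=M$. Perturb its values and conditional probabilities slightly to make them rational. Writing $\mu=\EE[X\mid M,Y]$, we can ensure that
\[
\norm{\mu-M}_1\le\epsilon,\qquad \EE L(X,Y)\le\EE\bL(M,Y)+2\epsilon .
\]
Let $D\ge1$ be an integer bounding $\norm{X}_1$, and put
\[
\zeta=\Big(\frac{\epsilon}{kD}\Big)^2,\qquad K=\frac{k^2D^2}{\epsilon}+D .
\]
We reduce from Label Cover with this $\zeta$.

\emph{Construction.}
The vector $\sigma$ has a coordinate $\sigma_{v,r}$ for each vertex $v$ and each $r\in[R]$, and one further coordinate $t$. Write $\sigma_v=(\sigma_{v,r})_r$ and $t_v=\sum_r\sigma_{v,r}$. Let $(u,w)$ be an independent uniform edge, and let $X_1,\dots,X_R$ be conditionally independent copies of $X$ given $(M,Y)$. Define
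\begin{align*}
P(\sigma)&=\EE\Big[|t_u-t|+(t_w-t)_++\sum_r\big(\sigma_{u,r}-\sigma_{w,\pi_{uw}(r)}\big)_+\Big],\\
A(\sigma,\beta)&=\EE\,L\Big(\sum_r\sigma_{u,r}X_r+\xi\beta,\ Y\Big),\\
Q_0(\sigma,\beta)&=A(\sigma,\beta)+2\epsilon t_++KP(\sigma)+K'\norm{(-\sigma)_+}_1 .
\end{align*}
Here $K'$ is a constant integer such that the sum of the first three terms of $Q_0$ is $K'$-Lipschitz in $\sigma$ for the norm $\norm{\cdot}_1$. Hence $Q_0(\sigma,\beta)\ge Q_0(\sigma_+,\beta)$, and lower bounds on $Q_0$ need only be proved for $\sigma\ge0$.

\emph{Yes-instances.}
Let $t=1$, and let $\sigma_v$ be the indicator of $r_v$ in a satisfying assignment. Then $P(\sigma)=0$, and $Q_0(\sigma,0)=\EE L(X,Y)+2\epsilon\le c+O(\epsilon)$.

\emph{No-instances.}
Let $\sigma\ge0$ and $P=P(\sigma)$. Give each left vertex $u$ a value $r_u$ that maximizes $\sigma_{u,r}$. We claim that
\[
\EE\big[\sigma_{w,\pi_{uw}(r_u)}-(t_w-t)_+\big]\le\zeta t .
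\]
This is clear if $t=0$, because $\sigma_{w,r}\le t_w$. If $t>0$, give each right vertex $w$ the value $r$ with probability $\sigma_{w,r}/\max(t,t_w)$, and an arbitrary value with the remaining probability. The expected fraction of satisfied edges is at most $\zeta$. The claim follows because $t\sigma_{w,r}/\max(t,t_w)\ge\sigma_{w,r}-(t_w-t)_+$.

The claim and the definition of $P$ give $\EE\norm{\sigma_u}_\infty\le\zeta t+P$ and $\EE t_u\le t+P$. Since $\norm{\sigma_u}_2^2\le t_u\norm{\sigma_u}_\infty$ and $\zeta\le1$,
\[
\EE\norm{\sigma_u}_2\le\tfrac12\,\EE\Big[\sqrt\zeta\,t_u+\norm{\sigma_u}_\infty/\sqrt\zeta\Big]\le\sqrt\zeta\,t+P/\sqrt\zeta .
\]
Now write
\[
\sum_r\sigma_{u,r}X_r-tM=\sum_r\sigma_{u,r}(X_r-\mu)+(t_u-t)\mu+t(\mu-M).
\]
Given $(u,M,Y)$, each coordinate of the first sum on the right has mean zero and variance at most $D^2\norm{\sigma_u}_2^2$. Therefore
\[
\EE\Big\lVert\sum_r\sigma_{u,r}X_r-tM\Big\rVert_1\le kD\,\EE\norm{\sigma_u}_2+DP+\epsilon t\le2\epsilon t+KP .
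\]
By \eqref{eq:lip} and \eqref{eq:witness}, for every $\beta$ we have
\[
Q_0(\sigma,\beta)\ge\EE L(tM+\xi\beta,Y)\ge s_\xi(c)-O(\epsilon).
\]

\emph{Conversion to a score system.}
The function $A$ is already the cost of a weighted list of triples of total weight $1$. The rest of $Q_0$ has the form $\sum_{f\in\cF}f(\sigma)_+$, where $\cF$ is a list of polynomially many linear forms. Fix a possible value $\xi_0$ of $\xi$. For each $f\in\cF$, add the triples
\[
\big(|\cF|\,f(\cdot)\,e_1/\epsilon,\ 2,\ \xi_0\big)\qquad\text{and}\qquad(0,1,\xi_0),
\]
each with weight $\epsilon/|\cF|$. Let $Q$ be the normalized cost. By \eqref{eq:gadget} and \eqref{eq:sandwich},
\[
(1+2\epsilon)Q(\sigma,\beta)\ge Q_0(\sigma,\beta),\qquad
(1+2\epsilon)Q(\sigma,0)\le Q_0(\sigma,0)+2\epsilon\Psi_0 .
\]
The number $R$ and the law of $(Y,\xi,X_1,\dots,X_R)$ are constants. Hence all weights and coefficients are fractions with polynomially bounded numerators and a polynomially bounded common denominator. Repeating triples makes the weights equal, and gives a score system of polynomial size.
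\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:realize}]
We split each variable into classifiers, take many copies of the system, and add a small fraction of examples that force the pieces of each variable to have nearly equal weights.

\emph{Splitting.}
Write $m_j(\sigma)=\sum_i\sigma_i a_{ij}$ with $a_{ij}\in\mathbb{Q}^k$. Multiply all the $a_{ij}$ by $k$ times their common denominator. This only rescales $\sigma$, so it suffices to prove (i) for $\sigma\in[0,1]^p$ in the rescaled system. Adding a multiple of $\one$ to an $a_{ij}$ does not change $Q$. We may thus assume that every $a_{ij}$ is a nonnegative integer vector with the same coordinate sum $B$, where $B$ is a positive, polynomially bounded multiple of $k$. Write $a_{ij}=\sum_{r=1}^Bv_{ijr}$, where each $v_{ijr}$ is a basis vector.

For $r\in[B]$, let the \emph{default vote} $d_r$ be $e_y$, where $y$ is congruent to $r$ modulo $k$. Then $\sum_rd_r\equiv0$ and $d_r\ne d_{r+1}$. Put $N=\lceil8kpB^2/\epsilon\rceil^2$. There is one classifier for each $(\nu,i,r)\in[N]\times[p]\times[B]$.

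\emph{Examples.}
There are two kinds.
\begin{itemize}
\item A \emph{main example} $(\nu,j)\in[N]\times[n]$ has label $y_j$. Classifier $(\nu,i,r)$ votes $v_{ijr}$. For $\nu'\ne\nu$, classifier $(\nu',i,r)$ abstains if $\xi_j=0$, votes $d_r$ if $\xi_j=1$, and votes for the other label if $\xi_j=-1$, which occurs only when $k=2$. In each case its vote is $\equiv\xi_jd_r$.
\item A \emph{tie example} $(i,r,\chi,y)$ has label $y$. Here $i\in[p]$, $r\in[B-1]$ and $y\in[k]$, and $\chi\in\{-1,1\}^N$ ranges over a four-wise independent sample space of unbiased signs. Such a space can be constructed in time polynomial in $N$ (\cite{ABI86}). Every classifier casts its default vote, except that $(\nu,i,r)$ and $(\nu,i,r+1)$ exchange votes whenever $\chi_\nu=-1$.
\end{itemize}
Repeat examples, uniformly within each kind, so that the tie examples form an $\epsilon$ fraction of the test set. Let $\vb$ be the vector of accuracies under the stated labels. By \eqref{eq:rep}, $\gamma(\theta)$ is then the average of $L$ over the examples. The construction has polynomial size, and abstentions occur only where $\xi_j=0$.

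\emph{Scores.}
Given real weights $\theta$, put
\[
\beta=\sum_{\nu,i,r}\theta_{\nu ir}d_r,\qquad
\sigma^\nu_i=\theta_{\nu i1},\qquad
\omega_{\nu ir}=\theta_{\nu ir}-\theta_{\nu,i,r+1},\qquad
T=\sum_{\nu,i}\sum_{r<B}|\omega_{\nu ir}| .
\]
Up to a multiple of $\one$, the score of the main example $(\nu,j)$ is
\begin{align}
\xi_j\beta+\sum_{i,r}\theta_{\nu ir}(v_{ijr}-\xi_jd_r)
\equiv{}&\ m_j(\sigma^\nu)+\xi_j\beta\nonumber\\
&+\sum_{i,r}(\theta_{\nu ir}-\theta_{\nu i1})(v_{ijr}-\xi_jd_r).\label{eq:mainscore}
\end{align}

To prove (i), set $\theta_{\nu ir}=\sigma_i$. Then $\beta\equiv0$, the main scores are $\equiv m_j(\sigma)$, and the tie scores are $\equiv0$. So $\gamma(\theta)=(1-\epsilon)Q(\sigma,0)+\epsilon\Psi_0$.

To prove (ii), note that the last sum in \eqref{eq:mainscore} has $\norm{\cdot}_1$ norm at most $2B\sum_i\sum_{r<B}|\omega_{\nu ir}|$. By \eqref{eq:lip}, the average cost of the main examples is at least $\inf Q-2BT/N$.

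For the tie examples, fix $(i,r)$. The score coordinates corresponding to $d_r$ and $d_{r+1}$ differ by $C+G$, where $G=\sum_\nu\chi_\nu\omega_{\nu ir}$ and $C$ does not depend on $\chi$. By \eqref{eq:gadget}, the cost averaged over $y$ is at least $|C+G|/k$. Since $\EE G=0$, we have $|C|\le\EE|C+G|$, and so $\EE|C+G|\ge\frac12\EE|G|$. Four-wise independence gives $\EE G^2=\sum_\nu\omega_{\nu ir}^2$ and $\EE G^4\le3(\EE G^2)^2$. H\"older's inequality, as in \cite{B97}, then gives
\[
\EE|G|\ge\sqrt{\EE G^2/3}\ \ge\ \frac{1}{\sqrt{3N}}\sum_\nu|\omega_{\nu ir}| .
\]
Averaging over $(i,r)$, the tie examples have average cost at least $T/(4kpB\sqrt N)$. Altogether,
\[
\gamma(\theta)\ge(1-\epsilon)\inf Q+T\Big(\frac{\epsilon}{4kpB\sqrt N}-\frac{2B}{N}\Big).
\]
The coefficient of $T$ is nonnegative by the choice of $N$.
\end{proof}

\subsection{Other Proofs}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
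Part (A) follows from the definitions and the nonnegativity of the loss.

For (B), write $\bPsi(m)=\inf_{a\in\cC}\max_{q\in\Delta}\ip{q}{a+m}$ and apply the minimax theorem (\cite{S58}). The resulting maximum is attained because $H$ is upper semicontinuous, and the formula shows that $\bPsi$ is convex. Next, choose $a\in\cC$ with $\max_y(a_y+m_y)\le\bPsi(m)+\epsilon$, and write $a=\EE\ell(G)$ for a finitely supported random prediction $G$. The vector $X=m+a-\ell(G)$ has mean $m$, and the prediction $G$ shows that $\Psi(X)\le\max_y(a_y+m_y)$. If $\Psi$ is convex, Jensen's inequality now gives $\Psi\le\bPsi$.

For (C), linear programming duality gives, for each $\vg$,
\begin{equation}
\label{eq:dual}
W(\vg)=\min_{\sigma\ge0}\Big[-\vb^\top\sigma+\frac1n\sum_j\max_y\big(\ell(g_j)+m_j(\sigma)\big)_y\Big].
\end{equation}
The bound on $W(\vg)$ follows at once. Taking the infimum over $\vg$, which separates over the examples, gives the formula for $V$.
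\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:curves}]
(A) The hypothesis gives $\Psi(\rho m)\le\rho\bPsi(m)$, and hence $L(\rho m,y)\le\rho\bL(m,y)$. Take $t=\rho$ in \eqref{eq:curve}.

To see that $\rho=k$ is allowed, let $a=\EE\ell(G)$. Where $a_y=0$, we have $\ell_y(G)=0$ almost surely. Also $\EE\sum_{y:a_y>0}\ell_y(G)/a_y\le k$. So some value $g$ of $G$ has $\ell(g)\le ka$.

(B) Taking $t=0$ gives $s_0\le\Psi_0$, and taking $\beta=0$ gives $s_\xi\le s_0$. Choosing the better of $\beta$ and $-\beta$ gives $s_1\le s_\pm$.

For every $c>0$ some pair is feasible in \eqref{eq:curve}: take $g,y$ with $\ell_y(g)\le c$, and put $(M,Y)=(-\ell(g),y)$. The constraint in \eqref{eq:curve} is linear in the law of $(M,Y)$, and the objective is nonnegative and concave in that law. So each curve is nonnegative, nondecreasing and concave on $(0,\infty)$. Since $0\le s_\xi(c)\le kc$, it is concave on $[0,\infty)$ with slopes in $[0,k]$.

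(C) If $\Psi$ is convex then $L=\bL$, and $t=1$ gives $s_0(c)\le c$. Suppose that $\Psi$ is not convex, and fix $m^*$ with $\Psi(m^*)>\bPsi(m^*)$.

Call a pair $(m,q)$ \emph{matched} if $\bPsi(m)=H(q)+\ip{q}{m}$. Every $m$ is matched with some $q$, by Lemma \ref{lem:basic}(B). Every $q$ in the relative interior of $\Delta$ is matched with some $m$, namely the negative of a supergradient of $H$ at $q$. For a matched pair, define the continuous function
\[
f_{m,q}(t,\beta):=\sum_yq_yL(tm+\beta,y)-H(q)\ \ge\ \Psi(tm+\beta)-\bPsi(tm+\beta)\ \ge\ 0 .
\]
We take its domain to be $\{(t,\beta):t\ge0,\ \sum_y\beta_y=0\}$, which loses nothing.

It suffices to find finitely many matched pairs whose functions have a sum bounded away from zero. Indeed, choose one of them uniformly at random, set $M=m$, and draw $Y$ from $q$. Then $c:=\EE\bL(M,Y)=\EE H(q)$, and $\EE L(tM+\beta,Y)-c$ is the average of the functions. Thus $s_1(c)>c$, and $c>0$ because $s_1(0)=0$.

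We first observe that $H$ is not affine on the interior of $\Delta$. If $H(q)=\ip{q}{a}$ there, then $\ell(g)\ge a$ for all $g$. Taking $q$ uniform shows that $a$ is a limit of loss vectors. Then $\Psi(m)=\max_y(a_y+m_y)$ would be convex. So there are interior points $q^1,q^2$, with midpoint $\bar q$, such that
\[
\delta:=2H(\bar q)-H(q^1)-H(q^2)>0 .
\]
Match them with $m^1,m^2$, and put $F=f_{m^1,q^1}+f_{m^2,q^2}$. We have $m^1\not\equiv m^2$, since otherwise
\[
H(q^1)+H(q^2)=2\big(\bPsi(m^1)-\ip{\bar q}{m^1}\big)\ge2H(\bar q).
\]

Consider the closed set $\mathcal{K}=\{F\le\delta/2\}$. Because $q^1$ and $q^2$ have full support, \eqref{eq:gadget} shows that $\osc(tm^1+\beta)$ and $\osc(tm^2+\beta)$ are bounded on $\mathcal{K}$. Their sum is at least $t\osc(m^1-m^2)$, so $t$ is bounded, and then so is $\beta$. Thus $\mathcal{K}$ is compact. Also, $\Psi(\beta)-\ip{\bar q}{\beta}\ge H(\bar q)$ gives $F(0,\beta)\ge\delta$, so $t>0$ on $\mathcal{K}$.

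For each $(t,\beta)\in\mathcal{K}$, match $m=(m^*-\beta)/t$ with some $q$. Then $f_{m,q}$ is positive at $(t,\beta)$, and hence on a neighborhood of it. By compactness, finitely many such functions have a sum bounded away from zero on $\mathcal{K}$. Adding $F$ takes care of the rest of the domain.
\end{proof}

\subsection{Proofs from Section \ref{sec:ext}}
\label{app:ext}

\begin{proof}[Proof of Theorem \ref{thm:freq}]
The algorithm finds $\sigma\ge0$ with $\bgamma(\sigma)\le V+\epsilon$. It then minimizes $\gamma$ over nonnegative combinations of $\sigma$ and the $k$ constant classifiers. The accuracies and the bounds of these classifiers both sum to $1$, so they have $\lambda_i=0$ in \eqref{eq:rep}. With $M=m_J(\sigma)$ and $\kappa=\lambda^\top\sigma$, the objective is therefore $\EE L(tM+\beta,Y)+\kappa t$, over $t\ge0$ and $\beta\ge0$. Every $\beta\in\RR^k$ is equivalent to a nonnegative vector, so Lemma \ref{lem:robust} bounds the infimum by $s_1(V)+O(\epsilon)$.

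For hardness, use Lemmas \ref{lem:gap} and \ref{lem:realize} with $\xi=1$, which gives a plain ensemble. Add the constant classifiers, with their exact accuracies as bounds. Property (i) of Lemma \ref{lem:realize} persists when they get weight zero. In general their weights add one fixed vector to all scores. This vector is absorbed into $\beta$ on the main examples and into $C$ on the tie examples, so property (ii) also persists. The rest of the proof is that of Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:est}]
(a) In a yes-instance, Lemma \ref{lem:realize}(i) provides weights $\theta$ with entries in $[0,1]$ and $\gamma(\theta)\le c$. Lowering each of the $p$ bounds by $\eta/p$ raises $\gamma(\theta)$ by at most $\eta$. For a no-instance, impose the accuracies as equalities. Then \eqref{eq:dual} holds with weights of arbitrary sign, and Lemma \ref{lem:realize}(ii) shows that the value is still at least $c'$. The claim follows because the value is monotone in the set of allowed labelings.

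(b) Use the given labeling in \eqref{eq:rep}. Then $\gamma(\sigma)\ge\eta\norm{\sigma}_1$ for $\sigma\ge0$. So any $\sigma^*\ge0$ with $\gamma(\sigma^*)\le V+\epsilon$ has $\norm{\sigma^*}_1\le(\Psi_0+1)/\eta$. The bound \eqref{eq:maurey} uses only $\norm{\phi_{ij}}_2\le1$. Hence step 1 of Section \ref{sec:alg}, run with $S=\lceil(\Psi_0+1)/\eta\rceil$, achieves $W(\vg)\le V+O(\epsilon)$.
\end{proof}

\end{document}
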